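\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A Nearly Sharp Condition for Graph Representability\\
of Submodular Gibbs Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gibbs estimate can be found by one minimum cut when its energy is
graph representable. For this the mixed second differences
$P_{i,j}(x)$ of the energy $P$ must be nonpositive, but that is not
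enough. The known sufficient conditions, among them Zalesky's
condition on the coefficients of $P$, assemble the graph from small
pieces.

This paper extends Zalesky's theorem by conditions on the differences
of the energy, and proves a converse. Let $\varepsilon_n$ be the
largest tolerance for which the inequalities
$|P_{i,j}(x)+1|\le\varepsilon_n$ force a polynomial of $n$ Boolean
variables to be graph representable. Sums of small graphs reach only
an exponentially small tolerance. We show that
$1/(16n\ln 2n)\le\varepsilon_n\le C(\ln n)/n$. More generally, every
polynomial $g$ becomes representable after addition of an Ising term
of strength $64\ln(2n)$ times the largest spectral norm of the
matrices $(g_{i,j}(x))$. The upper bound follows from a new
inequality valid for cut functions of networks of any size.
\end{abstract}

\section{Introduction}

Estimation in a Gibbs model amounts to minimization of its energy.
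Greig, Porteous and Seheult \cite{GPS} did this exactly for the Ising
model of binary images by a minimum cut. The method applies to any
energy that is the cost of a cut minimized over additional nodes.
Such energies are called graph representable, and they are
submodular \cite{KZ}.

Several classes of representable energies are known. All submodular
cubic polynomials are representable \cite{BM}. Zalesky \cite{Z}, and
independently \v{Z}ivn\'y and Jeavons \cite{ZJ}, represented the
class $\cP_{suf}$ of polynomials in which each quadratic coefficient
outweighs all the positive coefficients above it. \v{Z}ivn\'y, Cohen
and Jeavons \cite{ZCJ} represented the functions called fans. They
also described the representable functions of four variables and
found that not all submodular functions are among them. Truncations
of nonnegative linear forms are representable as well (see
\cite{KY}). For a general function there is a test by a linear program
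of doubly exponential size \cite{RRLT}. Other encodings are studied in
\cite{Iw}, and necessary conditions for undirected networks in
\cite{CT}.

We ask how strong an Ising term must be to make a given polynomial
$g$ representable. Zalesky's theorem pays for each monomial of $g$
separately. We pay only for the oscillation of the first differences
of $g$, or for the spectral norm of its matrix of second differences,
times a logarithm (Theorem \ref{t:suf}).

Different conditions can be compared by the tolerance they allow in
the inequalities $|P_{i,j}(x)+1|\le\varepsilon$. Submodularity allows
$\varepsilon=1$. All the classes listed above, even when added
together, allow at most $2^{-n/2}n^{O(1)}$ (Proposition
\ref{p:small}). Our main result, Theorem \ref{t:main}, is that the
true tolerance $\varepsilon_n$ of graph representability satisfies
$$
\frac{1}{16\,n\ln 2n}\le\varepsilon_n\le\frac{C\ln n}{n}.
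$$
Thus the new condition is best possible on this scale up to a factor
$O(\ln^2 n)$, which we have not removed. In particular, no graph
represents certain energies whose second differences are all
$-1+o(1)$.

Our graphs are exponentially large in the number of variables of the
term $g$, and by Proposition \ref{p:small} this cannot be avoided.
For an energy composed of terms on small windows of an image the size
remains linear in the number of windows.

\section{Submodular Boolean Polynomials and Graphs}

A function on $\{0,1\}^n$ is identified with its multilinear
polynomial $P(x)=\sum_S a_S\prod_{i\in S}x_i$. We write
$\Delta_iP=\partial P/\partial x_i$ and $P_{i,j}=\Delta_i\Delta_jP$.
The polynomial is submodular if and only if $P_{i,j}(x)\le0$ for all
Boolean $x$ and all $i\ne j$. The Ising term is
$$
q(x)=-\sum_{i<j}x_ix_j .
$$
We put $a_+=\max(a,0)$. Unspecified letters $c,C$ denote positive
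absolute constants.

\begin{df}
A function $f$ is \emph{graph representable} if there are a finite set
of nodes, containing $1,\dots,n$, a source $\mathsf s$ and a sink
$\mathsf t$, and capacities $c_{ab}\ge0$ such that
\begin{equation}\label{e:rep}
f(x)=\mathrm{const}+\min_z\sum_{a,b}c_{ab}(z_a-z_b)_+ .
\end{equation}
The minimum is over Boolean $z$ with $z_{\mathsf s}=1$,
$z_{\mathsf t}=0$ and $z_i=x_i$ for $i=1,\dots,n$.

The number $\varepsilon_n$ is the supremum of those $\varepsilon$ for
which every $P$ with $|P_{i,j}(x)+1|\le\varepsilon$ for all $i\ne j$
and all Boolean $x$ is graph representable.
\end{df}

The following facts are standard.

\begin{prop}\label{p:basic}
a) The representable functions are submodular and form a convex cone.
It contains all submodular quadratic polynomials, which need no
additional nodes.

b) Without changing the nodes, the constant in \eqref{e:rep} can be
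made equal to $\min f$.

c) Minimizers $z(x)$ in \eqref{e:rep} can be chosen so that every
$z_a(x)$ is nondecreasing in $x$.
\end{prop}

For a) see \cite{KZ,Z}. For b) pass to the residual capacities of a
maximum flow. For c) take the least minimizer (see
\cite[Section 3]{Z}).

The theorem of \cite[Section 5.2]{Z} states that $P$ is representable
if
\begin{equation}\label{e:suf}
a_{\{i,j\}}+\sum_{S\supsetneq\{i,j\}}(a_S)_+\le0
\quad\text{for all }i\ne j .
\end{equation}
(The sign of the first term is misprinted there.) This is the class
$\cP_{suf}$. Its members, like those of the other classes named in the
Introduction, are sums of functions representable with $O(n)$ nodes
each. The next statement limits all such sums.

\begin{prop}\label{p:small}
Let $n+2\le N\le2^n$. There is $g:\{0,1\}^n\to\{-1,1\}$ with the
following property. If $\lambda\ge0$ and $g+\lambda q$ is a sum of any
number of functions representable with at most $N$ nodes each, then
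$\lambda+1\ge c\,2^{n/2}/(Nn^{5/2})$.
\end{prop}

\begin{proof}
Let $\mathcal F$ consist of the functions $f$ with $\min f=0$ and
$\max f\le1$ that are representable with at most $N$ nodes. For them
the constant in \eqref{e:rep} can be taken zero, and then capacities
above $1$ can be lowered to $1$. Rounding capacities down to multiples
of $2^{-n}N^{-2}$ changes $f$ by at most $2^{-n}$ and leaves at most
$e^{CnN^2}$ functions. Choose the signs $g(x)$ at random. By
Hoeffding's inequality there is a choice with
$$
\Big|\sum_xg(x)f(x)\Big|\le Z:=CN\sqrt{n2^n}
\quad\text{for all }f\in\mathcal F\cup\{1\}.
$$
Put $f^\circ(x)=f(x)-f(\zero)-\sum_ix_i\Delta_if(\one)$. This operation
is linear, and for submodular $f$ the function $f^\circ$ is
nondecreasing and vanishes at $\zero$. Hence
$|\sum_x g(x)f^\circ(x)|\le Zf^\circ(\one)$ for every $f$ representable
with at most $N$ nodes, and for every sum of such functions. Apply
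this to $P=g+\lambda q$ and to $q$. Since $q^\circ(\one)=\binom n2$,
$g^\circ(\one)\le2n+2$, $x_i\in\mathcal F$ and
$$
g=P^\circ-\lambda q^\circ+g(\zero)+\sum_ix_i\Delta_ig(\one),
$$
we get $2^n=\sum_xg(x)^2\le Z(\lambda n^2+4n+3)$.
\end{proof}

The second differences of $q+g/\lambda$ are within $4/\lambda$ of $-1$.
So sums of graphs of polynomial size allow a tolerance of at most
$2^{-n/2}n^{O(1)}$.

\section{Representation of Energies of Real Variables by Boolean
Polynomials}

Our graphs are easier to describe with real additional variables.
They are converted into nodes by the expansion in ordered Boolean
variables of \cite{Ish} and \cite[Section 2]{Z}.

\begin{prop}\label{p:real}
Let $T$ be finite, and let $U(x,h)$, $h\in\mathbb R^T$, be a finite
sum of terms of the following kinds:
\begin{itemize}
\item[(i)] a function of one variable $x_i$ or $h(t)$;
\item[(ii)] $-b\,x_ih(t)$ with $b\ge0$;
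\item[(iii)] a convex function of $h(t)-h(t')$;
\item[(iv)] $b\max_l\,(h(t_l)+b_l)$ with $b\ge0$ and real $b_l$.
\end{itemize}
If $\min_hU(x,h)$ is attained for every $x$, then it is a graph
representable function of $x$. At most $2^n$ additional nodes are
needed for each point of $T$ and each term (iv).
\end{prop}

\begin{proof}
The identity $\max_l\alpha_l=\min_u\,[u+\sum_l(\alpha_l-u)_+]$ replaces
a term (iv) by terms (i) and (iii) with one new variable. Fix a
minimizer for each $x$, and restrict every real variable to the
values $r_0<r_1<\dots$ it takes in these minimizers. The minima do not
change. Write the variable as $r_0+\sum_l(r_l-r_{l-1})z_l$ with Boolean
$z_1\ge z_2\ge\dots$. A term of one variable becomes linear. A term of
two variables becomes a quadratic polynomial whose quadratic
coefficients are the mixed differences of the term, and these are
nonpositive for (ii) and (iii). Finally, the order is enforced by large
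multiples of $z_{l+1}(1-z_l)$. The resulting quadratic polynomial is
submodular.
\end{proof}

\section{Representability of Polynomials with a Dominant Quadratic
Part by Graphs}

\subsection{The class of polynomials}

For a polynomial $g$ put
$$
\omega_i(g)=\max_x\Delta_ig(x)-\min_x\Delta_ig(x),\qquad
\beta(g)=\max_x\big\|(g_{i,j}(x))_{i,j}\big\| .
$$
Here $x$ is Boolean, the matrix has zero diagonal and the norm is
spectral. Suppose $g$ has degree at most $m$, $m\ge2$, and depends only
on the variables in a set $\cD$, $|\cD|\ge3$. A \emph{margin} of $g$ is
either of the two arrays
$$
\lambda_{ij}=16\ln(2m)\sqrt{\omega_i(g)\,\omega_j(g)},
\qquad\qquad
\lambda_{ij}=64\ln(2|\cD|)\,\beta(g)\qquad(i,j\in\cD),
$$
extended by zero to the other pairs. The class $\cP_{dom}$ consists of
the polynomials that can be written as
$$
P=\sum_Sa_S\prod_{i\in S}x_i+g^{(1)}+\dots+g^{(r)}
$$
so that, for some margins $\lambda^{(l)}$ of the $g^{(l)}$,
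\begin{equation}\label{e:dom}
a_{\{i,j\}}+\sum_{S\supsetneq\{i,j\}}(a_S)_+
+\sum_{l=1}^r\lambda^{(l)}_{ij}\le0\quad\text{for all }i\ne j.
\end{equation}
The case $r=0$ is $\cP_{suf}$.

\begin{rem}
There is a gain already for fixed degree $m\ge4$. Let $g$ be the sum of
all monomials of degree $m$ with random signs. Condition \eqref{e:suf}
for $g+\lambda q$ needs $\lambda$ of order $n^{m-2}$. For Boolean $x$
and a unit vector $u$, the form $\sum g_{i,j}(x)u_iu_j$ is a combination
of the signs with variance $O(n^{m-2})$. Hoeffding's inequality,
applied to all $x$ and to a $1/4$-net of at most $9^n$ unit vectors,
gives $\beta(g)=O(n^{(m-1)/2})$ with high probability. So
\eqref{e:dom} holds for some $\lambda=O(n^{(m-1)/2}\ln n)$.
\end{rem}

Three lemmas are needed. In both constructions the additional variable
is a function $h$ on an $n$-dimensional grid. The energy makes $h$
imitate a linear function whose gradient determines $x$, and a term of
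kind (iv) reads $g(x)$ from this gradient. Grids cut by linear forms
occur in the construction of Ruzsa--Szemer\'edi graphs in \cite{FL}.
Limits of submodular lattice energies are studied in \cite{CGL}.

\subsection{The margin given by first differences}

\begin{lem}\label{l:grid}
Let $|\Delta_ig|\le d_i$ on $\{0,1\}^n$, where $d_i>0$. Let $L\ge1$ and
$\gamma=e^{-L}$. Then the polynomial
$$
g\big((1-\gamma)x\big)-10L\sum_{i<j}\sqrt{d_id_j}\;x_ix_j
$$
is graph representable.
\end{lem}

\begin{proof}
Put
$$
s_i=\sqrt{d_i},\quad A=20L\sum_js_j,\quad M_i=\lceil A/s_i\rceil,\quad
r_i=e^{L/M_i},\quad r=\prod_ir_i,\quad \mu=\frac{9L}{4A^2}.
$$
Then $M_i\le1.05A/s_i$ and $r\le e^{1/20}$. Let $t$ be a random point of
$T=\prod_i\{0,\dots,M_i\}$ with independent coordinates and
$\Pb(t_i\le l)=\gamma r_i^{\,l}$. For Boolean $y$ let $t\ominus y$ have
coordinates $(t_i-y_i)_+$. The inequality
$\Pb((t_i-1)_+=l)\le r_i\Pb(t_i=l)$ is an equality for $l<M_i$ and is
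trivial for $l=M_i$. Therefore
\begin{equation}\label{e:shift}
\Pb(t\ominus e_i=t')\le r_i\Pb(t=t'),\qquad
\Pb(t\ominus y=t')\le r\,\Pb(t=t').
\end{equation}
Let $v_i$ be the indicator of $t_i>0$, and define
$$
w_i=As_i+d_it_i,\qquad h_x(t)=\sum_iw_ix_i,\qquad
D_ih(t)=h(t)-h(t\ominus e_i).
$$
Thus $As_i\le w_i\le2.05As_i$ and $D_ih_x=d_iv_ix_i$.

The terms that hold the gradient in place are
$$
B_i=d_iv_ix_i+(1-2x_i)D_ih+2(-D_ih)_++2(D_ih-d_iv_i)_+ .
$$
Checking $x_i=0$ and $x_i=1$ shows that $B_i\ge|D_i(h-h_x)|$, and that
$B_i=0$ for $h=h_x$. The term that reads $g$ is
$$
\Phi=\max_{y\in\{0,1\}^n}\big[K_y(h-h_y)(t)+g(y\wedge v)\big],
$$
where $K_yh(t)=2h(t\ominus(\one-y))-h(t)-h(t\ominus\one)$. We have
$K_yh_x=\sum_id_iv_ix_i(2y_i-1)$, so
$$
K_y(h_x-h_y)=-\sum_id_iv_i|x_i-y_i|\le g(x\wedge v)-g(y\wedge v).
$$
Hence $\Phi=g(x\wedge v)$ for $h=h_x$. Consider the energy
$$
U(x,h)=\E\Big[\frac\mu2h(t)^2-\mu h(t)h_x(t)+r\sum_iB_i+\Phi\Big].
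$$
By \eqref{e:shift} the total coefficient of $x_ih(t')$ in $U$ is at
most $\Pb(t=t')\,[2r(r_i-1)-\mu As_i]$. It is nonpositive, because
$$
2r(r_i-1)\le2e^{1/10}L/M_i\le\tfrac94Ls_i/A=\mu As_i .
$$
So $U$ has the form required in Proposition \ref{p:real}.

We show that $h_x$ minimizes $U(x,\cdot)$. Let $h=h_x+u$. The choice
$y=x$ gives $\Phi\ge g(x\wedge v)+K_xu(t)$. Take a chain
$\zero=y^0<y^1<\dots<y^n=\one$ passing through $\one-x$, with
$y^l=y^{l-1}+e_{i_l}$. Telescoping along it gives
$$
|K_xu(t)|\le\sum_{l=1}^n|D_{i_l}u(t\ominus y^{l-1})| .
$$
Each direction occurs once, so \eqref{e:shift} yields
$\E|K_xu|\le r\sum_i\E|D_iu|\le r\sum_i\E B_i$. Consequently
$$
U(x,h)\ge\E g(x\wedge v)-\frac\mu2\E h_x^2 ,
$$
with equality for $h=h_x$. By multilinearity the right side is
$$
g\big((1-\gamma)x\big)-\mu\sum_{i<j}\E w_i\,\E w_j\,x_ix_j
$$
plus a linear polynomial. Finally,
$\mu\,\E w_i\,\E w_j\le\frac94(2.05)^2Ls_is_j<10Ls_is_j$, and the rest
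is supplied by Proposition \ref{p:basic} a).
\end{proof}

\begin{lem}\label{l:first}
If $g$ has degree at most $m$, $m\ge2$, then the polynomial
$$
g(x)-16\ln(2m)\sum_{i<j}\sqrt{\omega_i(g)\omega_j(g)}\;x_ix_j
$$
is graph representable.
\end{lem}

\begin{proof}
After subtracting a linear polynomial we have
$|\Delta_ig|\le\omega_i/2$ on the Boolean cube, and hence on $[0,1]^n$.
Variables with $\omega_i=0$ can then be dropped. Put
$\gamma=1/(1+4m^2)$, $\kappa=1/(1-\gamma)=1+1/(4m^2)$ and
$\tilde g(x)=g(\kappa x)$. For Boolean $x$ the polynomial
$s\mapsto(\Delta_ig)(sx)$ has degree at most $m-1$ and is bounded by
$\omega_i/2$ on $[0,1]$. We have $\kappa\le2\kappa-1\le\cosh(1/m)$, so
the extremal property of the Chebyshev polynomial $T_{m-1}$ gives
$$
|\Delta_i\tilde g(x)|\le\kappa\,T_{m-1}(2\kappa-1)\frac{\omega_i}2
\le\cosh\frac1m\,\cosh\frac{m-1}m\cdot\frac{\omega_i}2
\le\frac{\cosh1}{2}\,\omega_i .
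$$
Apply Lemma \ref{l:grid} to $\tilde g$, and note that
$5\cosh(1)\ln(1+4m^2)\le16\ln(2m)$ for $m\ge2$.
\end{proof}

\subsection{The margin given by second differences}

\begin{lem}\label{l:second}
For every polynomial $g$ of $n\ge3$ variables the polynomial
$g+64\ln(2n)\beta(g)\,q$ is graph representable.
\end{lem}

\begin{proof}
If $\beta(g)=0$, then $g$ is linear. Otherwise we may assume
$\beta(g)=1/8$ and $\nabla g(\zero)=\zero$. The Hessian of $g$ at a
point of $[0,1]^n$ is an average of its Hessians at the vertices. So
the Hessian of $F(x)=g(x)+\frac3{16}\|x\|^2$ has eigenvalues in
$[\frac14,\frac12]$ there. For Boolean $y$ put
$$
J_y=\nabla F(y),\qquad p_y=y-J_y,\qquad
b_y=F(y)-\la J_y,y\ra+\tfrac12\|J_y\|^2 .
$$
These formulas write $F$ on the vertices as a Moreau envelope, as in
smooth convex interpolation \cite{THG}. The bounds on the Hessian give
$$
F(x)-F(y)-\la J_y,x-y\ra\ge\tfrac18\|x-y\|^2\ge\tfrac12\|J_x-J_y\|^2 ,
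$$
which after rearrangement says that
\begin{equation}\label{e:max}
\max_y\,[\la J_y,p_x\ra+b_y]=\la J_x,p_x\ra+b_x .
\end{equation}

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and let
$\E$ denote the expectation over $t$ with this density. Put
$A^2=6\ln2n$, $\tau=e^{-A^2/2}=(2n)^{-3}$ and
$$
\ell_x(t)=\sum_i(A+t_i)_+x_i,\qquad
\rho_x(t)=\sum_i(-A-t_i)_+x_i,
$$
$$
h_x(t)=A\sum_ix_i+\la p_x,t\ra=\ell_x(t)-\la J_x,t\ra-\rho_x(t).
$$
Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ near
the origin and compactly supported in $(-1,1)^n$. Put
$\chi(t)=\chi_0(t/k)$. Let $T=[-k,k]^n\cap\eta^2\mathbb Z^n$, and let
$v_y$ be a point of $\eta^2\mathbb Z^n$ nearest to $\eta J_y$. For small
$\eta$ define
$$
U(x,h)=\eta^{2n}\sum_{t\in T}\varphi(t)\Big\{\frac{h(t)^2}2
-h(t)\ell_x(t)+\chi(t)\max_y\Big[\frac{h(t+v_y)-h(t)}\eta+b_y\Big]\Big\},
$$
omitting the last term where $\chi(t)=0$. This energy is continuous and
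coercive in $h$. By Proposition \ref{p:real} the function
$f(x)=\min_hU(x,h)$ is representable.

We estimate $f$ as $\eta\to0$ and then $k\to\infty$. For a lower bound
take $y=x$ in every maximum and collect the terms linear in $h(t)$.
Apart from the factor $\eta^{2n}$, their coefficient is
$$
-\varphi\ell_x+\frac{(\chi\varphi)(t-v_x)-(\chi\varphi)(t)}{\eta},
$$
and as $\eta\to0$ it tends uniformly to
$-\varphi\,[\ell_x+\la J_x,\nabla\chi-\chi t\ra]$. Minimize over each
$h(t)$ separately. Convergence of Riemann sums, followed by dominated
convergence in $k$, shows that this lower bound tends to
$$
f_-(x)=b_x-\tfrac12\E\big(\ell_x-\la J_x,t\ra\big)^2 .
$$
For an upper bound substitute $h=h_x$. By \eqref{e:max} and the
identity $\la J_x,p_x\ra=\E[h_x\la J_x,t\ra]$, the value $U(x,h_x)$
tends to
$$
b_x+\E\big[\tfrac12h_x^2-h_x(\ell_x-\la J_x,t\ra)\big]
=f_-(x)+\tfrac12\E\rho_x^2 .
$$
Gaussian integration by parts gives $\E[t_i\ell_x]=x_i\Pb(t_1>-A)$, so
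$$
f_-(x)=F(x)-\tfrac12\E\ell_x^2-\Pb(t_1>A)\,\la J_x,x\ra .
$$
Here $|\la J_x,x\ra|\le n/2$ and $\Pb(t_1>A)\le\tau/2$. Also
$\E\rho_x^2\le n\tau/2+n^2\tau^2\le n\tau$. Hence for suitable $k$ and
$\eta$
$$
f=F-\tfrac12\E\ell_x^2+e,\qquad |e(x)|\le n\tau=\frac1{8n^2}
\quad\text{for all Boolean }x .
$$

On Boolean vectors $F-\frac12\E\ell_x^2$ is $g+\alpha q$ plus a linear
polynomial, where $\alpha=(\E(A+t_1)_+)^2\le A^2+1\le7\ln2n$. Since
$\omega_i(e)\le1/(2n^2)$, Lemma \ref{l:first} shows that
$-e+\ln(2n)\,q$ is representable. Adding it to $f$ removes the error
exactly. Thus $g+8\ln(2n)\,q$ is representable, as claimed.
\end{proof}

\begin{thm}\label{t:suf}
Every polynomial of the class $\cP_{dom}$ is graph representable. In
particular, a polynomial $P$ of degree at most $m$, $m\ge2$, is
representable if
\begin{equation}\label{e:pinch}
|P_{i,j}(x)+1|\le\frac1{16\,n\ln2m}\quad\text{for all }i\ne j
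\text{ and all Boolean }x .
\end{equation}
\end{thm}

\begin{proof}
By Lemmas \ref{l:first} and \ref{l:second} each polynomial
$g^{(l)}-\sum_{i<j}\lambda^{(l)}_{ij}x_ix_j$ is representable. What
remains of $P$ after they are subtracted satisfies \eqref{e:suf}. Under
\eqref{e:pinch} put $g=P-q$. Changing the variables one at a time gives
$\omega_i(g)\le1/(16\ln2m)$, so Lemma \ref{l:first} applies.
\end{proof}

Under \eqref{e:pinch} all $d_i$ in Lemma \ref{l:grid} can be taken
equal. The graph then has at most
$2^{n+1}\big(20n\ln(1+4m^2)+2\big)^n=2^{O(n\ln n)}$ additional nodes.

\section{Submodular Polynomials That Cannot Be Represented by Graphs}

We now show that \eqref{e:pinch} is nearly sharp. The number of
additional nodes is not restricted, so the counting of Proposition
\ref{p:small} does not apply. Instead we smooth the optimal label of
every node by one and the same operator, which preserves order and
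mean values. Such operators do not increase the average cost of any
arc. This principle is that of \cite[Theorem 3.6]{ZCJ}; see also
\cite{CrT}. Our operator hardly moves the labels of the nodes
$1,\dots,n$, while its image is so small that a sparse random sample
integrates all of it accurately.

Throughout the section $n$ is sufficiently large, and
$$
K=2^{n/100},\qquad k=\lfloor10^{-4}n\rfloor,\qquad \delta=(16/k)^2 .
$$

\subsection{A smoothing operator}

Let $\mathbb T=(\mathbb R/2\mathbb Z)^n$, with coordinates
$\theta_i\in[-1,1]$. Integrals, inner products and norms of functions
refer to the uniform probability measure, and $H^1$ is the usual
Sobolev space. Let $\cL_b$ be the set of real functions with
$|h(\theta+a)-h(\theta)|\le b\max_i|a_i|$ for all $\theta$ and $a$.
They satisfy
$$
|\nabla h|_1:=\sum_i|\partial_ih|\le b\quad\text{almost everywhere.}
$$

For a frequency $\xi\in\mathbb Z^n$ let $\ell(\xi)$ be the number of
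pairs $(i,l)$ with integer $l\ge0$ and $|\xi_i|\ge2^l$. This is the
total binary length of the coordinates of $\xi$. Let $W$ be the space
of real trigonometric polynomials with frequencies $\ell(\xi)\le k$.
Exactly $2^j$ integers have binary length $j$, so
$$
\dim W\le2^k\binom{n+k}k\le K .
$$
Let $\Pi$ be the orthogonal projection onto $W$ and $\Pi^\perp=I-\Pi$.
Every Fourier coefficient of $w$ is bounded by $\|w\|_1$, and so
$\|\Pi w\|_2\le\sqrt K\|w\|_1$.

Let $a_1,\dots,a_n$ be measurable functions lying between two positive
constants. For $u\in L^2$ define $w=Su\in H^1$ by
\begin{equation}\label{e:S}
\int w\phi+\sum_i\int a_i\,\partial_iw\,\partial_i\phi=\int u\phi
\quad\text{for all }\phi\in H^1 .
\end{equation}
The operator $S$ is self-adjoint and $S1=1$. It preserves
nonnegativity, as the choice $\phi=(-w)_+$ shows. Hence it is a
contraction in $L^1$, $L^2$ and $L^\infty$. We call $S$
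\emph{admissible} if $\sum_i1/a_i\le1/\delta$ almost everywhere.

\begin{lem}\label{l:lin}
For admissible operators $S,S_1,\dots,S_n$ and $u\in L^2$,
\begin{align}
\|\Pi^\perp Su\|_2&\le\tfrac12\|u\|_2,\label{e:half}\\
\|S_n\cdots S_1u\|_2&\le2\sqrt K\,\|u\|_1+2^{-n}\|u\|_2.\label{e:ultra}
\end{align}
\end{lem}

\begin{proof}
Let $w=Su$ and $J=\big\||\nabla w|_1\big\|_2$. Real numbers satisfy
$(s-s')^2\le2\big|s|s|-s'|s'|\big|$, and
$\partial_i(w|w|)=2|w|\partial_iw$. So for $a>0$
$$
\sum_\xi2(1-\cos\pi\xi_ia)|\hat w(\xi)|^2
=\|w(\cdot+ae_i)-w\|_2^2\le4a\int|w||\partial_iw| .
$$
Average over $a\in[0,2^{-l}]$. If $|\xi_i|\ge2^l$, the mean of
$2(1-\cos\pi\xi_ia)$ is at least $2(1-1/\pi)>1$. Thus
$$
\sum_{|\xi_i|\ge2^l}|\hat w(\xi)|^2\le2^{1-l}\int|w||\partial_iw| .
$$
Summation over $i$ and $l\ge0$ gives
$$
k\|\Pi^\perp w\|_2^2\le\sum_\xi\ell(\xi)|\hat w(\xi)|^2\le4J\|w\|_2 .
$$
If $J\le k\|w\|_2/16$, this proves \eqref{e:half}. Otherwise use the
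Cauchy--Schwarz inequality in the form
$\sum_ia_i(\partial_iw)^2\ge\delta|\nabla w|_1^2$. Equation \eqref{e:S}
with $\phi=w$ then gives
$$
\|u\|_2\|w\|_2\ge\|w\|_2^2+\delta J^2\ge2\|w\|_2^2 ,
$$
and \eqref{e:half} follows again. Therefore
$\|Su\|_2\le\sqrt K\|u\|_1+\frac12\|u\|_2$. Iterating this, with
$\|Su\|_1\le\|u\|_1$, we get \eqref{e:ultra}.
\end{proof}

Let $\Psi$ be the even convex function with $\Psi(0)=0$ whose
derivative $\psi$ satisfies
$$
\psi'(s)=\frac{3\delta}{\min(|s|,2)+1/n}.
$$
Note that $\psi(1)=3\delta\ln(n+1)=O(n^{-2}\ln n)$. For $h\in L^2$ let
$Rh$ be the unique minimizer in $H^1$ of the strongly convex functional
$\int\big[\frac12(v-h)^2+\sum_i\Psi(\partial_iv)\big]$. The function
$v=Rh$ is characterized by
\begin{equation}\label{e:R}
\int v\phi+\sum_i\int\psi(\partial_iv)\,\partial_i\phi=\int h\phi
\quad\text{for all }\phi\in H^1 .
\end{equation}

\begin{lem}\label{l:R}
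a) The operator $R$ preserves order, integrals, constants and each set
$\cL_b$. It does not increase distances in $L^1$, $L^2$ and $L^\infty$.

b) If $h,h'\in\cL_2$, then $Rh-Rh'=S(h-h')$ for an admissible $S$
depending on $h,h'$.

c) For $h(\theta)=|\theta_i|$ the function $R^jh$ depends only on
$\theta_i$, and $\|R^jh-h\|_1\le2j\psi(1)$.
\end{lem}

\begin{proof}
Subtract the equations \eqref{e:R} for $v=Rh$ and $v'=Rh'$. We get
$v-v'=S(h-h')$ with
$$
a_i=\int_0^1\psi'\big(s\,\partial_iv+(1-s)\,\partial_iv'\big)\,ds .
$$
This proves the claims about order and distances. Integrals are
preserved by \eqref{e:R} with $\phi=1$. By uniqueness $R0=0$, and $R$
commutes with translations and with addition of constants. So an
inequality $h(\cdot+a)\le h+b\max_i|a_i|$ passes to $Rh$, which
completes a).

If $h,h'\in\cL_2$, then $v,v'\in\cL_2$, and Jensen's inequality gives b):
$$
\sum_i\frac1{a_i}\le\frac1{3\delta}\sum_i
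\Big(\frac{|\partial_iv|+|\partial_iv'|}2+\frac1n\Big)\le\frac1\delta .
$$

The first claim of c) follows from commutation with translations. Let
$v=Rh$ and $\phi=\tanh((h-v)/\eta)$ with $\eta>0$; this is a function of
$\theta_i$. The derivative $\partial_i\phi$ has the sign of
$\partial_ih-\partial_iv$, and $\psi$ is increasing. Hence
$$
\int(h-v)\phi=\int\psi(\partial_iv)\,\partial_i\phi
\le\int\psi(\partial_ih)\,\partial_i\phi
=\psi(1)\big(\phi(1)-\phi(0)\big)\le2\psi(1).
$$
Letting $\eta\to0$ gives $\|Rh-h\|_1\le2\psi(1)$. By a) the same bound
holds for every $\|R^{j+1}h-R^jh\|_1$.
\end{proof}

\subsection{An inequality for graph representable functions}

For $\theta\in\mathbb T$ and $p\in[0,1]$ let $x(\theta,p)$ be the
Boolean vector whose $i$th coordinate is the indicator of
$|\theta_i|>p$. For Boolean $y$ let $\chi_y$ be $2^n$ times the
indicator of the set $\{\theta:x(\theta,1/2)=y\}$. Then
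$\|\chi_y\|_1=1$, $\|\chi_y\|_2=2^{n/2}$, and the average of $\chi_y$
over $y$ equals $1$. Choose $M=\lceil2^{n/5}\rceil$ independent uniform
Boolean vectors $y^1,\dots,y^M$, called the \emph{sample}, and put
$$
\nu=\frac1M\sum_{l=1}^M\chi_{y^l}.
$$

With a nondecreasing Boolean function $z$ we associate
$$
h_z(\theta)=\int_0^1z(x(\theta,p))\,dp .
$$
If $\max_i|a_i|\le\alpha$, then $x(\theta+a,p+\alpha)\le x(\theta,p)$.
Thus $h_z\in\cL_1$, and clearly $0\le h_z\le1$. For uniform $\theta$
and $p$, a vector with $j$ ones is the value of $x(\theta,p)$ with
probability $1/\big((n+1)\binom nj\big)\ge4^{-n}$. So for $z\ge z'$ the
norm $\|h_z-h_{z'}\|_1$ is either zero or at least $4^{-n}$, and
\begin{equation}\label{e:ratio}
\|h_z-h_{z'}\|_2\le\|h_z-h_{z'}\|_1^{1/2}\le2^n\|h_z-h_{z'}\|_1 .
\end{equation}

An arc may have a very large capacity and be cut very rarely. For this
reason the next lemma needs a small \emph{relative} error. Its proof
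borrows two devices from the theory of dissipative equations:
determining modes \cite{FP} and coupling of the low modes \cite{H}.

\begin{lem}\label{l:G}
There is an order preserving map $G$ from $\{h\in\cL_1:0\le h\le1\}$ to
continuous functions such that $\|Gh-R^{3n}h\|_\infty\le1/K$ and the
following holds. With probability $1-o(1)$ over the sample, all pairs
$z\ge z'$ of nondecreasing Boolean functions satisfy
\begin{equation}\label{e:G}
\la\nu,Gh_z-Gh_{z'}\ra\le\Big(1+\frac1n\Big)\int(h_z-h_{z'}).
\end{equation}
\end{lem}

\begin{proof}
\emph{Definition of $G$.} Take the orthonormal basis of $W$ formed by
$1$ and the functions $\sqrt2\cos\pi\la\xi,\theta\ra$,
$\sqrt2\sin\pi\la\xi,\theta\ra$. Its elements lie in $\cL_{5K}$, since
$\sum_i|\xi_i|\le2^k\le K$. Let $\zeta\in W$ have independent
coordinates in this basis, uniform on $[-\sigma,\sigma]$, where
$\sigma=1/(5nK^2)$. Then $\zeta\in\cL_{1/n}$ and
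$\|\zeta\|_\infty\le1/(nK)$. For $b\in W$ the total variation distance
between the laws of $\zeta$ and $\zeta+b$ is at most
\begin{equation}\label{e:tv}
\frac{\sqrt K\|b\|_2}{2\sigma}=\tfrac52\,nK^{5/2}\|b\|_2 .
\end{equation}
With independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$ put
$$
v_0=R^nh,\qquad v_j=Rv_{j-1}+\zeta_j\quad(1\le j\le n),\qquad
Gh=\E\,R^nv_n .
$$
By Lemma \ref{l:R} a) the map $G$ preserves order and
$\|Gh-R^{3n}h\|_\infty\le1/K$. Moreover, all $v_j$ lie in $\cL_2$ and
satisfy $|v_j|\le2$. Write $\Gamma(v)=\la\nu-1,R^nv\ra$. As $R$
preserves integrals and $\E\zeta=0$,
\begin{equation}\label{e:mean}
\la\nu,Gh\ra=\int h+\E\,\Gamma(v_n).
\end{equation}

For $v,v'\in\cL_2$ we have $R^nv-R^nv'=S_n\cdots S_1(v-v')$ with
admissible $S_j$. By \eqref{e:ultra},
$\|S_1\cdots S_n\chi_y\|_2\le3\sqrt K$. The $S_j$ are self-adjoint, and
both $\nu$ and $1$ are averages of functions $\chi_y$. So for every
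sample
\begin{equation}\label{e:lip}
|\Gamma(v)-\Gamma(v')|\le6\sqrt K\,\|v-v'\|_2 .
\end{equation}

\emph{The functional $\Gamma$ is uniformly small.} Let $\mathcal X$ be
the set of all possible values of $v_n$, for all $h$ and all values of
the noise. It does not depend on the sample. Since the noise lies in
$W$, inequality \eqref{e:half} shows that any two runs satisfy
$$
\|v_j-v_j'\|_2\le\|\Pi(v_j-v'_j)\|_2+\tfrac12\|v_{j-1}-v'_{j-1}\|_2 .
$$
Divide the ball of radius $2$ in $W$ into at most $2^{(n+4)K}$ cells of
diameter at most $2^{-n}$. If $\Pi v_j$ and $\Pi v'_j$ lie in the same
cell for each $j=1,\dots,n$, then $\|v_n-v_n'\|_2\le3\cdot2^{-n}$. Thus
$\mathcal X$ contains a $3\cdot2^{-n}$-net in $L^2$ of at most
$2^{n(n+4)K}$ points.

For a fixed $v\in\mathcal X$, the number $\Gamma(v)$ is the deviation
from its mean of an average of $M\ge K^{20}$ independent variables with
values in $[-2,2]$. By Hoeffding's inequality $|\Gamma(v)|>K^{-5}$ has
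probability at most $2\exp(-K^{10}/8)$. A union bound over the net,
together with \eqref{e:lip}, shows that with probability $1-o(1)$
\begin{equation}\label{e:unif}
|\Gamma(v)|\le2K^{-5}\quad\text{for all }v\in\mathcal X .
\end{equation}
Fix a sample with this property.

\emph{The relative error.} Let $v_j$ and $v_j'$ be runs for $h_z$ and
$h_{z'}$. By \eqref{e:ultra} and \eqref{e:ratio},
$$
d:=\|v_0-v_0'\|_2\le3\sqrt K\,\|h_z-h_{z'}\|_1 .
$$
We couple the two runs. At step $j$, given the past, put
$b_j=\Pi(Rv_{j-1}-Rv'_{j-1})$. Choose $\zeta_j$ and $\zeta_j'$, each with
the law of $\zeta$, so that the event $\zeta_j'=\zeta_j+b_j$ has the
largest possible probability. Call this event a success. Each run keeps
its original distribution.

After a success $v_j-v'_j=\Pi^\perp(Rv_{j-1}-Rv'_{j-1})$. So if the first
$j$ steps succeed, then $\|v_j-v'_j\|_2\le2^{-j}d$ and
$\|b_{j+1}\|_2\le2^{-j}d$. By \eqref{e:tv} the probability that some step
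fails is at most $5nK^{5/2}d$. Use \eqref{e:lip} when all steps succeed
and \eqref{e:unif} otherwise:
\begin{align*}
|\E\Gamma(v_n)-\E\Gamma(v'_n)|
&\le6\sqrt K\,2^{-n}d+4K^{-5}\cdot5nK^{5/2}d\\
&\le\big(18K2^{-n}+60nK^{-2}\big)\|h_z-h_{z'}\|_1
\le\frac1n\|h_z-h_{z'}\|_1 .
\end{align*}
Together with \eqref{e:mean} this is \eqref{e:G}.
\end{proof}

Let $p$ be uniform on $[0,1]$ and independent of $\theta$. Denote the
vector $x(\theta,p)$ by $X$ when $\theta$ is uniform, and by $Y$ when
$\theta$ has density $\nu$. Expectations involving $X$ and $Y$ are taken
with the sample fixed.

\begin{lem}\label{l:ineq}
With probability $1-o(1)$ over the sample, every graph representable
function $f$ satisfies
$$
\E f(Y)\le\E f(X)+CB\ln n,\qquad\text{where }
B=\max_{i,x}|\Delta_if(x)| .
$$
\end{lem}

\begin{proof}
Take a sample satisfying \eqref{e:G}. We may assume $\min f=0$, so that
$0\le f\le nB$. By Proposition \ref{p:basic} there are a representation
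\eqref{e:rep} with zero constant and nondecreasing minimizers $z_a(x)$.
Put $u_a=Gh_{z_a}$. Since $G$ preserves order,
$(u_a-u_b)_+\le Gh_{z_a\vee z_b}-Gh_{z_b}$. Hence by \eqref{e:G}
$$
\la\nu,(u_a-u_b)_+\ra\le\Big(1+\frac1n\Big)\E\big(z_a(X)-z_b(X)\big)_+ .
$$
Multiplying by the capacities and summing, we get
\begin{equation}\label{e:sum}
\Big\la\nu,\sum_{a,b}c_{ab}(u_a-u_b)_+\Big\ra
\le\Big(1+\frac1n\Big)\E f(X)\le\E f(X)+B .
\end{equation}

We have $u_{\mathsf s}\ge1-1/K$ and $u_{\mathsf t}\le1/K$. So for
$1/K<p<1-1/K$ the nodes with $u_a(\theta)>p$ form the source side of a
cut. Its cost is at least $f(Y')$, where $Y'_i$ is the indicator of
$u_i(\theta)>p$. The arc $(a,b)$ is cut for a set of values of $p$ of
length at most $(u_a-u_b)_+$. Integrating over $p$, and over $\theta$
with density $\nu$, we obtain from \eqref{e:sum}
$$
\E f(Y')\le\E f(X)+B+2nB/K .
$$

It remains to compare $Y'$ with $Y$, formed from the same $\theta$ and
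$p$. For $i=1,\dots,n$ we have $h_{z_i}=|\theta_i|$, and the marginal
density of $\theta_i$ under $\nu$ is at most $2$. By Lemma \ref{l:R} c),
$$
\Pb(Y_i\ne Y'_i)\le\la\nu,|u_i-h_{z_i}|\ra
\le\frac1K+12n\psi(1)=O\Big(\frac{\ln n}n\Big).
$$
Therefore $\E f(Y)-\E f(Y')\le B\sum_i\Pb(Y_i\ne Y_i')=O(B\ln n)$.
\end{proof}

\subsection{The order of the tolerance}

To violate Lemma \ref{l:ineq} we put a wide bump at every point of the
sample. Perturbations near a family of distant sets were used in
\cite{BH} for lower bounds on learning submodular functions.

\begin{thm}\label{t:main}
For every sufficiently large $n$ there is a polynomial $g$ with
$|g_{i,j}(x)|\le2$ for all $i,j$ and Boolean $x$, such that
$g+\lambda q$ is graph representable only if $\lambda\ge cn/\ln n$.
For all $n\ge2$,
$$
\frac1{16\,n\ln2n}\le\varepsilon_n\le\frac{C\ln n}n .
$$
\end{thm}

\begin{proof}
Let $|x-y|$ denote the Hamming distance, and put
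$$
g(x)=\sum_{l=1}^M\Big(\frac n{25}-|x-y^l|\Big)_+^2 .
$$
A uniform Boolean vector lies within distance $n/10$ of a given one
with probability at most $e^{-0.32n}\le2^{-0.46n}$. Each of the
following therefore holds with probability $1-o(1)$.
\begin{itemize}
\item[(i)] The points of the sample are more than $n/10$ apart. This
is a union bound over fewer than $M^2$ pairs.
\item[(ii)] $\E g(X)\le1$. Indeed, the mean of $\E g(X)$ over the sample
is at most $n^2M2^{-0.46n}$.
\item[(iii)] $|\E q(Y)-\E q(X)|\le1$. Indeed, $\E q(Y)$ is an average of
$M$ independent variables bounded by $n^2$ with mean $\E q(X)$.
\end{itemize}
Fix a sample that satisfies (i)--(iii) and Lemma \ref{l:ineq}.

By (i), at most one summand of $g$ is nonzero on any two-dimensional
face of the cube. The distances from the corners of a face to a point
are $d,d+1,d+1,d+2$, with the extreme values at opposite corners. The
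second differences of $d\mapsto(n/25-d)_+^2$ lie in $[0,2]$. Hence
$|g_{i,j}|\le2$. Similarly $|\Delta_ig|\le n$.

Let $\theta$ have density $\chi_{y^l}$ and let $|p-1/2|\le1/100$. Each
coordinate of $x(\theta,p)$ then differs from that of $y^l$ with
probability at most $1/50$. These values of $p$ have probability $1/50$,
so Jensen's inequality gives
$$
\E g(Y)\ge\frac1{50}\Big(\frac n{25}-\frac n{50}\Big)^2=\frac{n^2}{50^3}.
$$

Suppose $g+\lambda q$ is representable, and put
$\lambda'=\max(\lambda,1)$. Then $f=g+\lambda'q$ is representable too,
and $|\Delta_if|\le2\lambda'n$. Lemma \ref{l:ineq} yields
$$
\frac{n^2}{50^3}-1-\lambda'\le\E f(Y)-\E f(X)\le2C\lambda'n\ln n .
$$
Thus $\lambda'\ge cn/\ln n$. For large $n$ this exceeds $1$, so
$\lambda=\lambda'$, and the first claim is proved.

With $\lambda=cn/(2\ln n)$ the polynomial $q+g/\lambda$ is not
representable, although its mixed second differences are within
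$2/\lambda$ of $-1$. This gives the upper bound for large $n$. The
remaining $n$ are covered by enlarging $C$, since submodularity forces
$\varepsilon_n\le1$. The lower bound is Theorem \ref{t:suf} with $m=n$.
\end{proof}

For this $g$ the polynomial $g+\lambda q$ is submodular already at
$\lambda=2$. Since $\omega_i(g)\le2n$ and $\beta(g)\le2n$, either margin
of Theorem \ref{t:suf} makes it representable at $\lambda=O(n\ln n)$.
No network, of whatever size, represents it below $\lambda=cn/\ln n$.

\begin{thebibliography}{99}
\small

\bibitem{BH} M.-F. Balcan, N. J. A. Harvey, Submodular functions:
learnability, structure, and optimization, arXiv:1008.2159.

\bibitem{BM} A. Billionnet, M. Minoux, Maximizing a supermodular
pseudoboolean function: a polynomial algorithm for supermodular cubic
functions, \emph{Discrete Appl. Math.} 12 (1985).

\bibitem{CGL} A. Chambolle, A. Giacomini, L. Lussardi, Continuous limits
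of discrete perimeters, arXiv:0902.2313.

\bibitem{CT} Y. Chen, Z. Tan, Towards the characterization of terminal
cut functions: a condition for laminar families, arXiv:2310.11367.

\bibitem{CrT} M. G. Crandall, L. Tartar, Some relations between
nonexpansive and order preserving mappings, \emph{Proc. Amer. Math.
Soc.} 78 (1980).

\bibitem{FL} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova,
R. Rubinfeld, A. Samorodnitsky, Monotonicity testing over general poset
domains, \emph{Proc. STOC} (2002).

\bibitem{FP} C. Foias, G. Prodi, Sur le comportement global des
solutions non-stationnaires des \'equations de Navier--Stokes en
dimension 2, \emph{Rend. Sem. Mat. Univ. Padova} 39 (1967).

\bibitem{GPS} D. M. Greig, B. T. Porteous, A. H. Seheult, Exact maximum
a posteriori estimation for binary images, \emph{J. Roy. Statist. Soc.
B} 51 (1989).

\bibitem{H} M. Hairer, Exponential mixing properties of stochastic PDEs
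through asymptotic coupling, \emph{Probab. Theory Related Fields} 124
(2002).

\bibitem{Ish} H. Ishikawa, Exact optimization for Markov random fields
with convex priors, \emph{IEEE Trans. PAMI} 25 (2003).

\bibitem{Iw} Y. Iwamasa, On a general framework for network
representability in discrete optimization, arXiv:1609.03137.

\bibitem{KY} Y. Kawahara, Y. Yamaguchi, Parametric maxflows for
structured sparse learning with convex relaxations of submodular
functions, arXiv:1509.03946.

\bibitem{KZ} V. Kolmogorov, R. Zabih, What energy functions can be
minimized via graph cuts?, \emph{IEEE Trans. PAMI} 26 (2004).

\bibitem{RRLT} S. Ramalingam, C. Russell, L. Ladick\'y, P. H. S. Torr,
Efficient minimization of higher order submodular functions using
monotonic Boolean functions, arXiv:1109.2304.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly
convex interpolation and exact worst-case performance of first-order
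methods, \emph{Math. Program.} 161 (2017).

\bibitem{Z} B. Zalesky, Efficient determination of Gibbs estimators with
submodular energy functions, arXiv:math/0304041.

\bibitem{ZCJ} S. \v{Z}ivn\'y, D. A. Cohen, P. G. Jeavons, The expressive
power of binary submodular functions, \emph{Discrete Appl. Math.} 157
(2009), 3347--3358; numbering as in arXiv:0811.1885.

\bibitem{ZJ} S. \v{Z}ivn\'y, P. G. Jeavons, Classes of submodular
constraints expressible by graph cuts, \emph{Constraints} 15 (2010).

\end{thebibliography}

\end{document}
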